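\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Assump}[Thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\amax}{a_{\max}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title{A Short Existence Proof for Optimal Controls of\\ Nonlocal Epidemic Models with Age and Space Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Azmi and Schlosser proved local well-posedness and the existence of an optimal vaccination rate for a class of epidemic models with age structure, diffusion and nonlocal infection. We give a short, self-contained proof of both results. It consists of an energy inequality with an explicit scalar solution formula, one contraction, and dominated convergence. As in their work, the optimization is over bounded controls with finitely many time-dependent components. The horizon must be short or, more generally, such that every admissible control has a state. The additional time regularity which they require of the controls is allowed but no longer needed. We also recover their first-order optimality conditions.
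\end{abstract}

\noindent\textbf{\textit{MSC---}} 35Q92, 92D30, 49J20, 49K20, 35K57

\section{Introduction}

In the simplest epidemic models, new infections occur at a rate proportional to the product of the numbers of susceptible and infectious individuals. If individuals are distinguished by age and position, the second factor becomes a weighted integral over the infectious population. Vaccination adds another product, that of the vaccination rate and the density of susceptibles. To prove that a best vaccination strategy exists, one has to solve the resulting equation and then pass to the limit in both products along a minimizing sequence.

The second task seems to call for compactness, which is hard to obtain because nothing smooths the solution across age cohorts. Azmi and Schlosser \cite[Thm.~3.1]{AS} therefore penalize or bound the time derivative of the control. We show that weak convergence is enough. The states converge weakly \emph{at every time}, and both products depend on the state through scalar products taken at a fixed time. These converge pointwise, so dominated convergence applies.

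The first task can be shortened as well. We invert only the transport--diffusion operator, which is explicit on each eigenfunction of the Laplacian. All other terms, including the birth law, are handled by one contraction.

\subsection{The State Model}

Let $\Omega\subset\R^d$ be a smooth bounded domain, and let $0<\amax<\infty$ and $0<T<\infty$. The model of \cite{AS} for the vector $y(t,a,x)\in\R^n$ of compartment densities is
\begin{equation}\label{state}
\begin{gathered}
\delta y+L(a,x)y+\Lambda(y)y+K(u)y=\sigma(a)\Delta y,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega,\\
y(t=0)=y_0,\qquad y(a=0)=\BB y:=\int_0^{\amax}\beta(a,x)\,y(t,a,x)\,da .
\end{gathered}
\end{equation}
Here $\delta=\partial_t+\partial_a$, and $K(u)=uK_0$, where $u(t,a,x)$ is the vaccination rate and $K_0$ is a fixed matrix. The infection matrix has the entries
\begin{equation}\label{kernel}
\Lambda(y)^{hi}(t,a,x)=\int_0^{\amax}\!\!\int_\Omega k^{hi}(a,a',x,\xi)\cdot y(t,a',\xi)\,d\xi\,da'
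\end{equation}
with $\R^n$-valued kernels $k^{hi}$.

\subsection{Related Works}

The problem and the spaces $Y$ and $Z$ below are taken from \cite{AS}; see also the thesis \cite{Thesis}. The proof in \cite{AS} applies nonautonomous parabolic theory on every characteristic. Separate arguments then show that the assembled function is well defined, is continuous in time and has the expected weak derivative. The birth law is solved as an operator-valued Volterra equation, and the nonlinear equation by a contraction around the associated semigroup. Finally, a compact Sobolev embedding and a stability estimate yield the optimal control. Our existence proof keeps the contraction and replaces all the preceding steps by Lemma~\ref{lem:linear}. Its passage to the limit needs neither the embedding nor the stability estimate.

A weak convergence argument is proposed in \cite[Rem.~3.2]{AS} for a modified model, with an additive control and a factorized kernel that is also nonlocal in time. Theorem~\ref{thm:oc} shows that these modifications are unnecessary. Yu, Wang and Liang \cite{YWL} allow space-dependent diffusion, feedback and the optimization of fully distributed controls, none of which we cover. They also absorb the birth term in an energy estimate, but construct solutions from evolution families along characteristics. Their existence result for optimal controls rests on a conditional compactness theorem, and a weak-to-strong continuity property of the infection operator is listed among their assumptions.

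Our tools are classical. Energy methods for age-dependent diffusion go back at least to Garroni and Langlais \cite{GL}. Fixed-point treatments of the birth law can be found in \cite{Anita}, and eigenfunction expansions in \cite{CG}. That bilinear controls depending only on time require no compactness of the dynamics was discovered by Ball, Marsden and Slemrod \cite[Thm.~3.6]{BMS}; see \cite{CPSA,ED} for recent applications to optimal control. Their method offers another way to remove the time regularity, but it presupposes the semigroup, whose mild solutions must then be identified with weak ones. We borrow its idea in Remark~\ref{rem:long}, on which Theorem~\ref{thm:oc} does not depend.

\subsection{Organization of the Paper}

Sections 2 and 3 contain the complete proofs of well-posedness \cite[Thm.~2.15]{AS} and of the existence of an optimal control \cite[Thm.~3.1]{AS}. Section 4 is a supplement, which obtains the optimality conditions from the same linear lemma.

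\subsection{Notation}

All spaces are real. Put $\II=(0,\amax)$, $Q=(0,T)\times\II$ and
\[
H=L^2(\Omega)^n,\qquad V=H^1(\Omega)^n,\qquad \HH=L^2(\II,H),
\]
so that $V\subset H\subset V'$ densely. Duality pairings are written $\langle\cdot,\cdot\rangle$, and $(\cdot,\cdot)$ without an index is the scalar product of $L^2((0,T),\HH)$. Solutions and data belong to
\begin{align*}
Y&=\bigl\{y\in L^2(Q,V)\cap C([0,T],\HH)\cap C(\overline\II,L^2((0,T),H)) : \delta y\in L^2(Q,V')\bigr\},\\
Z&=L^2(Q,V')\times\HH\times L^2((0,T),H).
\end{align*}
The space $Y$ is a Banach space under the sum of its four norms, and $Z$ is a Hilbert space. We write $Y_t$ for the space $Y$ with horizon $t$, and $\|\cdot\|_\infty$ for the norm of $C([0,T],\HH)$.

The only fact we use from the theory of partial differential equations is that $L^2(\Omega)$ has an orthonormal basis of Neumann eigenfunctions \cite[Ch.~5, Sec.~7]{Taylor}. These are functions $\psi\in H^1(\Omega)$ such that $(\psi,\chi)_{H^1}=\lambda(\psi,\chi)_{L^2}$ for some $\lambda\ge1$ and all $\chi\in H^1(\Omega)$.

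\section{Well-Posedness of the State Equation}

The following hypotheses are in force throughout. They are implied by those of \cite{AS}.

\begin{Assump}\label{ass}
The matrix $\sigma\in C(\overline\II,\R^{n\times n})$ is diagonal, with diagonal entries $\sigma_i\ge\sigma_0>0$. Moreover, $L,\beta\in L^\infty(\II\times\Omega)^{n\times n}$, $k^{hi}\in L^\infty(\II\times\Omega,\HH)$ and $y_0\in\HH$.
\end{Assump}

Let $A(a):V\to V'$ be the weak form of $\sigma(a)(1-\Delta)$ with Neumann conditions,
\[
\langle A(a)v,w\rangle=\sum_{i=1}^n\sigma_i(a)\,(v_i,w_i)_{H^1(\Omega)} .
\]
It is symmetric and uniformly bounded, and $\langle A(a)v,v\rangle\ge\sigma_0\|v\|_V^2$. Set
\begin{gather*}
Py=\bigl(\delta y+Ay,\ y(t=0),\ y(a=0)\bigr),\\
F(u,y)=\bigl(\sigma-L-\Lambda(y)-K(u)\bigr)y,\qquad G(u,y)=\bigl(F(u,y),\ y_0,\ \BB y\bigr).
\end{gather*}
A weak solution of \eqref{state} in the sense of \cite{AS}, or \emph{state}, is then a function $y\in Y$ with
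\begin{equation}\label{abstract}
Py=G(u,y).
\end{equation}

\subsection{The Linear Equation with Prescribed Births}

\begin{Lem}\label{lem:linear}
The operator $P:Y\to Z$ is an isomorphism, and $\|P^{-1}\|\le C$ with a constant $C$ that depends only on $\sigma$. Moreover, $C^1(\overline Q,V)$ is dense in $Y$.
\end{Lem}

\begin{proof}
By the definition of $Y$, the operator $P$ is bounded. Let $Y^\circ$ be the closure of $C^1(\overline Q,V)$ in $Y$.

\emph{Step 1: $P(Y^\circ)$ is closed.} Let $y\in C^1(\overline Q,V)$ and $Py=(f,y_0,B)$. Integrating $\delta\|y\|_H^2=2\langle f-Ay,y\rangle$ over $(0,t)\times(0,a)$ gives
\begin{multline}\label{energy}
\int_0^a\|y(t,a')\|_H^2\,da'+\int_0^t\|y(s,a)\|_H^2\,ds+2\sigma_0\int_0^t\!\!\int_0^a\|y\|_V^2\\
\le\|y_0\|_\HH^2+\|B\|_{L^2((0,T),H)}^2+2\int_0^t\!\!\int_0^a\langle f,y\rangle .
\end{multline}
This inequality extends to $Y^\circ$ by continuity. Since $2\langle f,y\rangle\le\sigma_0^{-1}\|f\|_{V'}^2+\sigma_0\|y\|_V^2$, it bounds three of the four norms that make up $\|y\|_Y$. The identity $\delta y=f-Ay$ bounds the fourth. Thus $\|y\|_Y\le C\|Py\|_Z$ on $Y^\circ$, and $P(Y^\circ)$ is closed.

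\emph{Step 2: $P(Y^\circ)$ is dense.} Call $\psi\in V$ a \emph{mode} if one of its components, say the $i$-th, is a Neumann eigenfunction and the others vanish. Then $A(a)\psi=\lambda\sigma_i(a)\psi$. Put $\rho(a)=\exp\bigl(\lambda\int_0^a\sigma_i\bigr)$. Given scalar functions $f\in C_c^\infty(Q)$, $\eta_0\in C_c^\infty(\II)$ and $B\in C_c^\infty(0,T)$, extend $\rho f$, $\rho\eta_0$ and $B$ by zero and define $\eta\in C^1(\overline Q)$ by
\[
\rho(a)\,\eta(t,a)=B(t-a)+(\rho\eta_0)(a-t)+\int_0^\infty(\rho f)(t-s,a-s)\,ds .
\]
Then $\delta(\rho\eta)=\rho f$, $\eta(0,\cdot)=\eta_0$ and $\eta(\cdot,0)=B$, which means that $P(\eta\psi)=(f\psi,\eta_0\psi,B\psi)$. The modes span a dense subspace of $H$, hence of $V'$, so these triples span a dense subspace of $Z$. Therefore $P(Y^\circ)=Z$.

\emph{Step 3: $P$ is injective on $Y$.} Let $y\in Y$ and $Py=0$. For a mode $\psi$, the function $w=\rho\,(y,\psi)_H$ satisfies $\delta w=\rho\,\langle\delta y+Ay,\psi\rangle=0$ in the sense of distributions on $Q$. Hence $w(t,a)=\phi(t-a)$ for some $\phi\in L^2_{\rm loc}(-\amax,T)$. Translations are continuous in $L^2_{\rm loc}$. Letting $t\to0$ therefore gives $\phi=0$ on $(-\amax,0)$, and letting $a\to0$ gives $\phi=0$ on $(0,T)$. As $\psi$ was arbitrary, $y=0$.

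Injectivity and $P(Y^\circ)=Z$ imply $Y=Y^\circ$, and all assertions follow.
\end{proof}

\subsection{The Nonlinear Equation with Implicit Birth Law}

\begin{Thm}\label{thm:state}
Let $\bar u>0$. There is a $T^*>0$, depending only on $\bar u$, $\|y_0\|_\HH$ and the coefficients, with the following property. If $T\le T^*$ and $u\in L^\infty(Q\times\Omega)$ satisfies $0\le u\le\bar u$, then \eqref{state} has a weak solution, and
\begin{equation}\label{bound}
\|y\|_Y\le2C\|y_0\|_\HH .
\end{equation}
On an arbitrary horizon, each such control has at most one weak solution.
\end{Thm}

\begin{proof}
The Cauchy--Schwarz inequality shows that $\Lambda:\HH\to L^\infty(\II\times\Omega)^{n\times n}$ and $\BB:\HH\to H$ are bounded linear maps. Hence $w\mapsto(F(u(t),w),\BB w)$ is Lipschitz from the ball of radius $R$ in $\HH$ to $\HH\times H$, with constant $\ell=c(1+\bar u+R)$. Here $c>0$ depends only on the coefficients. Put $\Phi(y)=P^{-1}G(u,y)$. If $y,z\in Y$ are bounded by $R$ in $C([0,t],\HH)$, then Lemma~\ref{lem:linear} with horizon $t$ yields
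\begin{equation}\label{lip}
\|\Phi(y)-\Phi(z)\|_{Y_t}^2\le C^2\ell^2\int_0^t\|y(s)-z(s)\|_\HH^2\,ds .
\end{equation}
Weak solutions are the fixed points of $\Phi$, so Gronwall's inequality gives uniqueness.

Now take $R=2C\|y_0\|_\HH$ and $T\le T^*:=(2C\ell)^{-2}$. By \eqref{lip}, the map $\Phi$ is $\frac12$-Lipschitz on the closed ball of radius $R$ in $Y$. It maps this ball into itself, because $\|\Phi(0)\|_Y\le C\|y_0\|_\HH=R/2$. Banach's fixed-point theorem gives a solution satisfying \eqref{bound}.
\end{proof}

\section{Existence of an Optimal Control}

Fix disjoint measurable sets $\Omega_1,\dots,\Omega_M\subset\Omega$ and ages $0\le a_0<\dots<a_N\le\amax$. Let $\chi_{ij}$ be the indicator function of $[a_{j-1},a_j]\times\Omega_i$. As in \cite{AS}, the controls are
\[
u(t,a,x)=\sum_{i,j}u_{ij}(t)\chi_{ij}(a,x),
\]
and we identify $u$ with $(u_{ij})\in U:=L^2((0,T),\R^{M\times N})$. For $g\in\R^n$ and $\alpha\ge0$, let
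\[
U^{\rm ad}=\{u\in U: 0\le u_{ij}\le\bar u\text{ a.e.}\},\qquad
J(u,y)=\frac12\|g\cdot y\|_{L^2(Q\times\Omega)}^2+\frac\alpha2\|u\|_U^2 .
\]
We add to $J$ one of the following terms $\RR:U\to[0,\infty]$.
\begin{itemize}
\item[\textbf{C0:}] $\RR=0$.
\item[\textbf{C1:}] $\RR(u)=\frac{\alpha_d}2\|\partial_tu\|_{L^2}^2$, where $\alpha_d>0$.
\item[\textbf{C2:}] $\RR(u)=0$ if $\|\partial_tu\|_{L^q}\le\bar u_d$ and $\RR(u)=\infty$ otherwise, where $1<q\le\infty$ and $\bar u_d\ge0$.
\end{itemize}
Cases C1 and C2 are those of \cite[Thm.~3.1]{AS}, and C0 is the problem without time regularity. In each case $\RR$ is weakly lower semicontinuous on $U$. Indeed, if $q'$ is the conjugate exponent of $q\in(1,\infty]$, then
\[
\|\partial_tu\|_{L^q}=\sup\bigl\{(u,\partial_t\phi)_U:\ \phi\in C_c^\infty((0,T),\R^{M\times N}),\ \|\phi\|_{L^{q'}}\le1\bigr\}\in[0,\infty]
\]
is a supremum of weakly continuous functions. We call $u$ \emph{admissible} if $u\in U^{\rm ad}$ and $\RR(u)<\infty$. The problem is
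\begin{equation}\label{OC}\tag{OC}
\text{minimize } J(u,y)+\RR(u)\quad\text{over admissible $u$ and $y\in Y$ with } Py=G(u,y).
\end{equation}

\begin{Thm}\label{thm:oc}
In each of the cases C0, C1 and C2, problem \eqref{OC} has a solution if $T\le T^*$. For arbitrary $T$, it has a solution if and only if it has a minimizing sequence whose states are bounded in $C([0,T],\HH)$.
\end{Thm}

\begin{proof}
If $T\le T^*$, such a sequence exists by Theorem~\ref{thm:state}, since $u=0$ is admissible. If there is a solution, a constant sequence will do. So let $(u_m,y_m)$ be a minimizing sequence with $\sup_m\|y_m\|_\infty<\infty$.

Then $Py_m=G(u_m,y_m)$ is bounded in the Hilbert space $Z$. The set $U^{\rm ad}$ is bounded, closed and convex. By Lemma~\ref{lem:linear}, a subsequence therefore satisfies $y_m\wto y$ in $Y$ and $u_m\wto u\in U^{\rm ad}$ in $U$. Evaluation at time $t$ is a bounded linear map $Y\to\HH$, so
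\begin{equation}\label{key}
y_m(t)\wto y(t)\quad\text{in }\HH\qquad\text{for every }t\in[0,T].
\end{equation}

Fix $\phi\in L^2((0,T),\HH)$ and define $b(y,\phi)\in U$ by $b(y,\phi)_{ij}(t)=(\chi_{ij}K_0\,y(t),\phi(t))_\HH$. Tested with $\phi$, the two nonlinear terms become
\begin{equation}\label{products}
\bigl(\Lambda(y_m)y_m+K(u_m)y_m,\phi\bigr)=\bigl(y_m,\Lambda(y_m)\tr\phi\bigr)+\bigl(u_m,b(y_m,\phi)\bigr)_U .
\end{equation}
Each entry of $\Lambda(y_m)(t,a,x)$ and of $b(y_m,\phi)(t)$ is the scalar product of $y_m(t)$ with an element of $\HH$ that does not depend on $m$. By \eqref{key}, these entries converge almost everywhere. They are bounded by a constant and by a constant times $\|\phi(t)\|_\HH$, respectively. Dominated convergence gives
\[
\Lambda(y_m)\tr\phi\to\Lambda(y)\tr\phi\ \text{ in }L^2((0,T),\HH),\qquad b(y_m,\phi)\to b(y,\phi)\ \text{ in }U .
\]
Each term on the right of \eqref{products} thus pairs a weakly convergent sequence with a strongly convergent one, and the sum tends to $(\Lambda(y)y+K(u)y,\phi)$. The remaining terms of \eqref{abstract} are constant or bounded and linear in $y$. Hence $Py=G(u,y)$.

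Finally, $J$ is convex and continuous on $U\times Y$, so $J+\RR$ is weakly lower semicontinuous. It follows that $u$ is admissible and that $(u,y)$ solves \eqref{OC}.
\end{proof}

\begin{Rem}[The horizon]\label{rem:horizon}
The statement of \cite[Thm.~3.1]{AS} mentions no restriction on $T$. Its proof, however, applies the local existence theorem and its energy estimate on all of $[0,T]$. On any horizon where these are available, the states are uniformly bounded and Theorem~\ref{thm:oc} applies.

Some restriction is unavoidable. Take $n=1$, $\amax=\sigma=L=\beta=1$, $K_0=0$, $k=-1/|\Omega|$ and a constant $y_0>1$. A function of $t$ alone satisfies the birth law, and it solves the equation if $y'=y^2-y$. This gives
\[
y(t)=\bigl(1-(1-1/y_0)e^t\bigr)^{-1}.
\]
By uniqueness, no state exists if $T\ge\log\frac{y_0}{y_0-1}$. The example also shows that $T^*$ must depend on $y_0$, which \cite[Thm.~2.15]{AS} leaves implicit.
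\end{Rem}

\begin{Rem}[Long horizons]\label{rem:long}
The condition in Theorem~\ref{thm:oc} holds whenever every admissible control has a state on $[0,T]$. The following argument adapts that of \cite[Thm.~3.6]{BMS}.

Take a minimizing sequence $(u_m,y_m)$ with $u_m\wto u$. The limit $u$ is admissible, so it has a state $y$. The function $r_m=P^{-1}(K(u-u_m)y,0,0)$ depends linearly and boundedly on $u-u_m\in U$, and so $r_m\wto0$ in $Y$. Dominated convergence gives $b(y,r_m)\to0$ in $U$, as above. By \eqref{energy},
\[
\|r_m\|_\infty^2\le2\|u-u_m\|_U\|b(y,r_m)\|_U\to0 .
\]
We have $y_m-y=\Phi(y_m)-\Phi(y)+r_m$, where $\Phi$ is formed with the control $u_m$. Suppose that $\|y_m(t)-y(t)\|_\HH$ reaches the value $1$ at a first time $t$. Then \eqref{lip} with $R=\|y\|_\infty+1$ and Gronwall's inequality give $1\le2e^{2C^2\ell^2T}\|r_m\|_\infty^2$, which is false for large $m$. Hence $(y_m)$ is bounded in $C([0,T],\HH)$.
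\end{Rem}

\section{First Order Optimality Conditions}

The conditions in \cite[Thm.~4.4 and Cor.~4.5]{AS} concern case C0, for which Theorem~\ref{thm:oc} now provides minimizers. Like \cite{AS}, we use the standard adjoint method \cite{HPUU}. Let $\tilde\Lambda_y$ denote the adjoint of $h\mapsto\Lambda(h)y$ in $L^2((0,T),\HH)$.

\begin{Thm}\label{thm:foc}
Let $u\in U^{\rm ad}$ have a state $y\in Y$. Then the adjoint equation
\begin{equation}\label{adjoint}
\begin{gathered}
-\delta p-\sigma\Delta p+\bigl(L+\Lambda(y)+K(u)\bigr)\tr p+\tilde\Lambda_y p-\beta\tr p(a=0)=-(g\cdot y)g,\\
p(t=T)=0,\qquad p(a=\amax)=0,\qquad\partial_\nu p=0\ \text{ on }\partial\Omega
\end{gathered}
\end{equation}
has a unique weak solution $p\in Y$. If $(u,y)$ solves \eqref{OC} in case C0, then
\begin{equation}\label{vi}
\alpha\,(u,v-u)_U+\bigl(p,K(v-u)y\bigr)\ge0\qquad\text{for all }v\in U^{\rm ad}.
\end{equation}
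\end{Thm}

\begin{proof}
The map $e(u,y)=Py-G(u,y)$ from $U\times Y$ to $Z$ is a sum of constant, bounded linear and bounded bilinear terms, so it is smooth. Let
\[
Dh=\bigl(\sigma-L-\Lambda(y)-K(u)\bigr)h-\Lambda(h)y,\qquad Wh=P^{-1}(Dh,0,\BB h),
\]
so that $e_y=P(\mathrm{Id}-W)$. As in \eqref{lip}, we have $\|Wh\|_{Y_t}^2\le c\int_0^t\|h\|_{Y_s}^2\,ds$ for some $c$. Iteration gives $\|W^m\|^2\le(cT)^m/m!$, so $e_y$ is invertible by the Neumann series.

Consequently, exactly one $\pi=(\pi_1,\pi_2,\pi_3)$ in $Z'=L^2(Q,V)\times\HH\times L^2((0,T),H)$ satisfies $e_y^*\pi=-J_y$. With $D^*$ the adjoint of $D$ in $L^2((0,T),\HH)$, this equation reads
\begin{equation}\label{multiplier}
\langle\pi,Ph\rangle=(f,h)\quad\text{for all }h\in Y,\qquad\text{where } f=D^*\pi_1+\beta\tr\pi_3-(g\cdot y)g .
\end{equation}
For any $f\in L^2((0,T),\HH)$, Lemma~\ref{lem:linear} with time and age reversed gives a unique $p\in Y$ that satisfies $-\delta p+Ap=f$ and vanishes at $t=T$ and at $a=\amax$. Integration by parts, justified by the density of $C^1(\overline Q,V)$ in $Y$, shows that
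\[
\bigl\langle\bigl(p,\,p(t=0),\,p(a=0)\bigr),Ph\bigr\rangle=(f,h)\qquad\text{for all }h\in Y.
\]
Since $P$ is onto, \eqref{multiplier} holds if and only if $\pi=(p,p(t=0),p(a=0))$ for a weak solution $p\in Y$ of \eqref{adjoint}. This proves the first assertion.

By the implicit function theorem, the equation $e=0$ defines the state as a smooth function of the control near $u$ in $U$. Its derivative is $-e_y^{-1}e_u$, where $e_uw=(K(w)y,0,0)$. The derivative of the reduced cost in the direction $w$ is therefore
\[
\alpha(u,w)_U+\langle\pi,e_uw\rangle=\alpha(u,w)_U+(p,K(w)y).
\]
At a minimizer this is nonnegative for $w=v-u$, because $U^{\rm ad}$ is convex.
\end{proof}

\section*{Conclusions}

Local well-posedness of \eqref{state} follows from one linear isomorphism and one contraction. The same isomorphism turns bounded sequences of states into subsequences that converge weakly at every time. On the horizons described in Section~3, this yields optimal controls with or without time regularity. The proof relies on two features of the model in \cite{AS}: the diffusion matrix is diagonal and independent of position, and the optimized control has finitely many time-dependent components. We make no claim about optimal controls that vary freely in age and space.

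\end{document}
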